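\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Zero-Rate Distributed Detection: Fully-Connected Quantum Channels Can Be as Good as Noiseless Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounhar, Sarkiss, and Wigger found a dichotomy in distributed detection with $n$ observations and a diverging but sublinear number $k(n)$ of uses of a discrete memoryless channel: a partially-connected channel attains the Stein-exponent of a noiseless link, and a fully-connected channel is useless. We show that this dichotomy fails for finite-dimensional memoryless quantum channels. Our sources are classical, with finite alphabets and full support under the alternative. We call a quantum channel fully-connected if, at every blocklength, every input produces a positive definite output. We derive a multi-letter formula for the Stein-exponent of every channel, and find three classes of channels instead of two. For every $k(n)$, however slowly it diverges, there is a fully-connected channel of fixed dimensions that attains the noiseless exponent. This channel depends on $k(n)$ and has transcendental parameters. We also give an explicit rational fully-connected channel for which $O(\log n\log\log n)$ uses suffice, and show that every rational fully-connected channel is useless with $o(\log\log n)$ uses. Finally, for any prescribed positive error sequence, we construct a channel that cannot carry one bit without error at any blocklength, yet carries quantum information at positive rate with an error that is eventually below this sequence.
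\end{abstract}

\section{Introduction}

A sensor and a decision center each observe $n$ samples of a pair of sources whose joint law is either $P_{UV}$ or $Q_{UV}$. After receiving a signal from the sensor, the decision center has to name the law. The Stein-exponent is the best exponential decay of the probability of missing $Q_{UV}$, for a bounded probability of false alarm.

The study of this problem began with \cite{AC,Han}. Suppose that $Q_{UV}$ has full support and that the sensor sends $o(n)$ noiseless bits. Then the exponent is
\begin{equation}\label{eq:E1}
E_1\triangleq\min_{\pi_{UV}\colon \pi_U=P_U,\ \pi_V=P_V}D(\pi_{UV}\|Q_{UV}),
\end{equation}
and one bit attains it \cite{Han,HK,SP}. Without the sensor, the exponent is $E_0\triangleq D(P_V\|Q_V)$, which is in general strictly smaller.

Noisy links with a linear number of channel uses were studied in \cite{SG,SW}. Bounhar, Sarkiss, and Wigger \cite{BSW} settled the case of a discrete memoryless channel (DMC) that is used $k(n)$ times, where $k(n)\to\infty$ and $k(n)=o(n)$. If some output is possible under one input and impossible under another, the exponent is $E_1$. Otherwise the DMC is called fully-connected, and the exponent is $E_0$. Thus a sensor with scarce resources can help only if the channel lets the receiver \emph{rule out} an input with certainty, and the growth of $k(n)$ is irrelevant. Multi-sensor and covert versions are studied in \cite{BW,AW}.

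In this work we ask whether this principle holds for all finite-dimensional memoryless channels, including quantum channels. Zero-rate testing of quantum sources over noiseless links was studied in \cite{SHCB}, with a single-letter exponent for product alternatives. For noisy quantum channels, it is known that entanglement between uses can create impossible outcomes that no single use has \cite{CHLMW,Duan,CCH}. This effect only moves a channel from one side of the dichotomy to the other. We exclude it by calling a channel fully-connected only if \emph{all outputs of all its tensor powers} are positive definite. No measurement on the outputs of such a channel ever rules out an input. For entanglement-breaking channels the minimal output eigenvalue is multiplicative \cite{MRW}, and the dichotomy survives.

We show that it fails in general. However slowly $k(n)$ diverges, some fully-connected channel with output dimension $257$ attains $E_1$. Hence no restriction on the growth of $k(n)$ restores the dichotomy. The failure also occurs for an explicit channel with rational entries, for which $65\log n\log\log n$ uses suffice.

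The constructions separate the size of an amplitude from its vanishing. Entangled inputs wire the channel uses into a network, in which amplitudes cancel to very high precision. The Kraus operators are chosen to be congruent, modulo a prime ideal, to the structure constants of polynomial multiplication. Since polynomials have no zero divisors, no input makes the cancellation exact.

The closest result that we know of is \cite{Disc}. There, the error in discriminating two channels decays faster than exponentially, and doubly exponentially for adaptive tests, although no finite test is perfect. Such a pair must have Choi matrices with different supports, since otherwise each channel dominates a multiple of the other. Some outcome therefore rules out one hypothesis, which is exactly what full connectivity forbids.

Several ingredients have precedents. Polynomial multiplication underlies the completely entangled subspaces of \cite{Par}, and algebraic arguments that cover all tensor powers appear in \cite{CCH}. Phases that accumulate over many channel uses appear in \cite{Shi}. Our transcendental parameters are chosen in the manner of Khintchine's singular vectors \cite{Khi}. The rational channel uses repeated squaring, the classical source of doubly exponentially small numbers (see \cite{JPT}), together with von Neumann's multiplexing \cite{vN}.

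To summarize, Theorem~\ref{thm:formula} and Corollary~\ref{cor:classes} give the exponent of every quantum channel and identify a third class, in which the exponent depends on $k(n)$. Theorems~\ref{thm:any} and~\ref{thm:rat}, our main results, show that this class is nonempty and that it contains channels needing very few uses. Theorem~\ref{thm:coding} gives a consequence for channel coding.

\textit{Notation:} Logarithms are to base $2$. Hilbert spaces are finite-dimensional, and $|\mathsf A|$ is the dimension of $\mathsf A$. The Euclidean norm and the operator norm are both written $\|\cdot\|$. For a unit vector $f$ we abbreviate $\cN(\ket f\bra f)$ by $\cN(f)$. A \emph{test} is an operator $0\le T\le I$. The strongly typical set \cite{CK} is $\mathcal T^{(n)}_\mu(P_U)$.

\section{Distributed Detection over a Quantum Channel}

\subsection{Problem Setup}

The pairs $(U_i,V_i)$, $i=1,\ldots,n$, take values in a finite set $\mathcal U\times\mathcal V$. They are i.i.d.\ with law $P_{UV}$ if $\mathcal H=0$ and with law $Q_{UV}$ if $\mathcal H=1$. As in \cite{BSW}, we assume throughout that $Q_{UV}(u,v)>0$ for all $(u,v)$.

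The channel $\cN$ is a completely positive trace-preserving map with input space $\mathsf X$ and output space $\mathsf Y$. Without loss of generality, $\mathsf Y$ is the support of $\cN(I)$. The channel is used $k=k(n)$ times, where
\begin{equation}
k(n)\to\infty\qquad\text{and}\qquad k(n)/n\to0 .
\end{equation}
We call such a sequence a \emph{budget}. There is no feedback and no shared entanglement.

On observing $u^n$, the sensor sends a state $\rho_{u^n}$ on $\mathsf X^{\otimes k}$, which results in the output $\omega_{u^n}=\cN^{\otimes k}(\rho_{u^n})$. On observing $v^n$, the decision center applies a test $T_{v^n}$, so that it declares $\hat{\mathcal H}=0$ with probability $\Tr\omega_{u^n}T_{v^n}$. The error probabilities are
\begin{equation}
\alpha_n=\Pr[\hat{\mathcal H}=1|\mathcal H=0],\qquad \beta_n=\Pr[\hat{\mathcal H}=0|\mathcal H=1].
\end{equation}

\begin{definition}
For a channel, a budget, and $\epsilon\in[0,1)$, the \emph{Stein-exponent} $\theta^\star(\epsilon)$ is the supremum of $\varliminf_n-\frac1n\log\beta_n$ over all sequences of schemes with $\varlimsup_n\alpha_n\le\epsilon$.
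\end{definition}

\begin{definition}
A channel $\cN$ is \emph{fully-connected} if $\cN^{\otimes k}(\rho)$ is positive definite for every $k\ge1$ and every state $\rho$. Otherwise it is \emph{partially-connected}.
\end{definition}

For a DMC, these are the notions of \cite{BSW}.

\subsection{Results}

For $\epsilon\in(0,1)$, define
\begin{align}
b_k(\epsilon)&\triangleq\min\big\{\Tr T\cN^{\otimes k}(\sigma)\colon \Tr T\cN^{\otimes k}(\rho)\ge1-\epsilon\big\},\label{eq:b}\\
D_k&\triangleq\sup_{\rho,\sigma}D\big(\cN^{\otimes k}(\rho)\,\|\,\cN^{\otimes k}(\sigma)\big),
\end{align}
where the minimum is over states $\rho,\sigma$ and tests $T$. The quantity $b_k(\epsilon)$ is nonincreasing in $k$ and in $\epsilon$.

\begin{theorem}\label{thm:formula}
For every channel, every budget, and every $\epsilon\in[0,1)$,
\begin{equation}
\theta^\star(\epsilon)=\min\{E_1,\,E_0+a(\epsilon)\},\qquad
a(\epsilon)\triangleq\inf_{\epsilon'\in(\epsilon,1)}\ \varliminf_{n\to\infty}-\frac1n\log b_{k(n)}(\epsilon').
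\end{equation}
\end{theorem}

\begin{IEEEproof}
The converse is in Appendix~\ref{app:conv}. For achievability we use Han's typicality scheme \cite{Han}. Fix a real number $a'<a(\epsilon)$. There are $\epsilon_n\downarrow\epsilon$ such that $b_{k(n)}(\epsilon_n)\le2^{-na'}$ for large $n$. Let $\rho,\sigma,T$ attain $b_{k(n)}(\epsilon_n)$, and let $\mu=n^{-1/3}$.

\noindent\underline{Sensor:} The input is $\rho$ if $U^n\in\mathcal T^{(n)}_\mu(P_U)$, and $\sigma$ if not.

\noindent\underline{Decision Center:} It declares $\hat{\mathcal H}=0$ exactly when $V^n\in\mathcal T^{(n)}_\mu(P_V)$ and the test $T$ accepts.

Then $\alpha_n\le\epsilon_n+o(1)$. Splitting according to whether $U^n$ is typical, the method of types gives $\beta_n\le2^{-n(E_1-o(1))}+2^{-n(E_0-o(1))}2^{-na'}$. Now let $a'\uparrow a(\epsilon)$.
\end{IEEEproof}

\begin{corollary}[Three classes of channels]\label{cor:classes}
Every channel belongs to exactly one of the following classes, and the conclusions hold for all $\epsilon\in[0,1)$.
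\begin{enumerate}
\item If $\cN$ is partially-connected, then $\theta^\star(\epsilon)=E_1$ for every budget.
\item If $\cN$ is fully-connected and $\sup_kD_k/k<\infty$, then $\theta^\star(\epsilon)=E_0$ for every budget.
\item If $\cN$ is fully-connected and $\sup_kD_k/k=\infty$, then $\theta^\star(\epsilon)=E_0$ for some budgets and $\theta^\star(\epsilon)=E_1$ for others.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In class 1), some $\cN^{\otimes j}(\sigma)$ has a kernel, and this kernel has positive probability under the maximally mixed input. Repeating these inputs and accepting if the kernel is observed at least once, as in \cite{BSW}, gives $b_k(\epsilon')=0$ for every $\epsilon'>0$ and large $k$.

For a fully-connected channel, each $D_k$ is finite by compactness, and data processing gives $-\log b_k(\epsilon')\le(D_k+1)/(1-\epsilon')$. Hence $a(\epsilon)=0$ whenever $D_{k(n)}=o(n)$. This holds for all budgets in class 2), and for sufficiently slow budgets in class 3).

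In class 3), the quantum Stein lemma \cite{HP}, applied to blocks of $j$ uses, gives $\varliminf_k-\frac1k\log b_k(\epsilon')\ge D_j/j$ for all $j$ and all $\epsilon'>0$. So there is a nondecreasing $h(k)\to\infty$ with $b_k(1/h(k))\le2^{-kh(k)^2}$ for large $k$. The least $k$ with $kh(k)\ge n$ defines a budget for which $a(\epsilon)=\infty$.
\end{IEEEproof}

A DMC has $D_k=kD_1$, so class 3) contains no DMC, and we recover the dichotomy of \cite{BSW}. The question is whether this class contains any channel at all.

\section{Fully-Connected Channels that Attain the Noiseless Exponent}

For a fully-connected DMC, $b_k(\epsilon)$ decays at most exponentially. For quantum channels, full connectivity imposes no limit on the decay, even in fixed dimensions.

\begin{theorem}\label{thm:any}
For every sequence of positive numbers $\{\eta_k\}$ there is a fully-connected channel with $|\mathsf X|=513$ and $|\mathsf Y|=257$ such that, for each $\epsilon'\in(0,1)$,
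\begin{equation}\label{eq:any}
b_k(\epsilon')\le\eta_k\qquad\text{for all sufficiently large }k.
\end{equation}
Consequently, for every budget there is a fully-connected channel of these dimensions with $\theta^\star(\epsilon)=E_1$ for all $P_{UV}$, all $Q_{UV}>0$, and all $\epsilon\in[0,1)$.
\end{theorem}

\begin{IEEEproof}
The channel is constructed in Appendix~\ref{app:channels}, and \eqref{eq:any} is proved in Appendix~\ref{app:any}. Given a budget, let $N(k)$ be the largest $n$ with $k(n)\le k$, or $0$ if there is none. Take $\eta_k=2^{-N(k)^2}$. Then $b_{k(n)}(\epsilon')\le2^{-n^2}$ for large $n$, so $a(\epsilon)=\infty$ in Theorem~\ref{thm:formula}.
\end{IEEEproof}

This channel has two transcendental parameters, which are tuned to the budget. The next theorem needs no such tuning. We call a channel \emph{rational} if its Choi matrix has entries in $\mathbb Q+\mathrm i\mathbb Q$.

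\begin{theorem}\label{thm:rat}
The following statements hold for all $P_{UV}$, all $Q_{UV}>0$, and all $\epsilon\in[0,1)$.
\begin{enumerate}
\item The rational channel of Appendix~\ref{app:channels}, with $|\mathsf X|=2049$ and $|\mathsf Y|=1025$, is fully-connected. It has $\theta^\star(\epsilon)=E_1$ for every budget with $k(n)\ge65\log n\log\log n$ for large $n$.
\item For every rational fully-connected channel there is a constant $c>0$ such that $\theta^\star(\epsilon)=E_0$ for every budget with $k(n)\le c\log\log n$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Full connectivity is proved in Appendix~\ref{app:channels}, and the exponents in Appendix~\ref{app:rat}.
\end{IEEEproof}

\begin{remark}[Cost constraints]
The other two setups of \cite{BSW} allow $n$ channel uses under an almost-sure or an expected cost constraint $C_n$, with $C_n\to\infty$ and $C_n=o(n)$. Apply Theorem~\ref{thm:any} with $k(n)=\lceil\sqrt{C_n}\rceil$, and take any nonnegative cost observable that has a zero-cost state. If the sensor sends this state in the remaining uses, it meets both constraints for large $n$. So $E_1$ is achievable over a fully-connected channel in these setups too.
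\end{remark}

\begin{remark}[What the effect requires]\label{rem:req}
If $\cN$ is fully-connected and the inputs are separable across uses, then all outputs dominate $\lambda^kI$ for some $\lambda>0$, and the first bound of Appendix~\ref{app:conv} limits the exponent to $E_0$. The same holds for arbitrary inputs if the Choi matrix has full rank. Thus entangled inputs are necessary, and class 3), like class 1), is not generic.
\end{remark}

\section{Reliability without Zero-Error Capacity}

Over a DMC whose zero-error capacity is zero, even two codewords have an error probability of at least $2^{-O(k)}$. This counterpart of the dichotomy fails in the same strong sense.

\begin{theorem}\label{thm:coding}
For every integer $q\ge2$ and every sequence of positive numbers $\{\eta_k\}$, there is a finite-dimensional channel $\mathcal M$ with input dimension $256q$ such that:
\begin{enumerate}
\item for no $k$ does $\mathcal M^{\otimes k}$ have two orthogonal outputs;
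\item for all sufficiently large $k$, there is a code for $\mathcal M^{\otimes k}$ that transmits at least $k-\log k$ quantum systems of dimension $q$ with error at most $\eta_k$ in diamond norm.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:coding}.
\end{IEEEproof}

For $\eta_k=2^{-k^2}$, say, the zero-error classical capacity of $\mathcal M$ is zero, while its reliability function is infinite at every rate below $\log q$. Its classical capacity is at most $\log q+8$.

\section{Summary}

With sublinear resources and a full-support alternative, a DMC is useful for detection only if some output rules out some input. A quantum channel needs no such output. Quantum channels have a third class, in which the budget decides whether the sensor is useless or attains the noiseless exponent. For every budget, some channel in this class attains the noiseless exponent. For rational fully-connected channels, the smallest useful budget is at least of order $\log\log n$, and order $\log n\log\log n$ is attained. We have not closed the gap between these two orders.

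\appendices

\section{Converse Proof of Theorem~\ref{thm:formula}}\label{app:conv}

Fix schemes with $\varlimsup_n\alpha_n\le\epsilon$. We write $u,v$ for $u^n,v^n$.

\subsection{Upper Bound $E_0+a(\epsilon)$}

Fix $\epsilon'\in(\epsilon,1)$ and let $\mathcal G=\{v\colon\max_u\Tr\omega_uT_v\ge1-\epsilon'\}$. Then $1-\alpha_n\le P_V^{\otimes n}(\mathcal G)+1-\epsilon'$, so $P_V^{\otimes n}(\mathcal G)$ is bounded away from $0$ for large $n$. By \eqref{eq:b}, every $v\in\mathcal G$ satisfies $\Tr\omega_uT_v\ge b_k(\epsilon')$ for \emph{all} $u$. Stein's lemma now gives
\begin{equation}
\beta_n\ge b_k(\epsilon')\,Q_V^{\otimes n}(\mathcal G)\ge b_k(\epsilon')\,2^{-n(E_0+o(1))}.
\end{equation}
Taking the infimum of the resulting exponent bounds over $\epsilon'$ proves the claim.

\subsection{Upper Bound $E_1$}

The converse of \cite{SP} concerns classical messages, so we give a direct proof. It uses only that $d\triangleq|\mathsf Y|^k=2^{o(n)}$. It treats the acceptance probability as a polynomial, in the spirit of \cite{Raz}. For a complex measure $\pi$ on $\mathcal U\times\mathcal V$, let
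\begin{equation}
F(\pi)\triangleq\sum_{u,v}\pi^{\otimes n}(u,v)\Tr\omega_uT_v ,
\end{equation}
so that $F(P_{UV})=1-\alpha_n$ and $F(Q_{UV})=\beta_n$. Let $\pi^\star$ attain \eqref{eq:E1}, and set $\pi_z=(1-z)P_UP_V+z\pi^\star$ for $z\in\mathbb C$.

\noindent\underline{\textit{A lower bound at $z=0$:}} Let $\bar\omega=\sum_uP_U^{\otimes n}(u)\omega_u$, with inverses taken on its support. If $P_U^{\otimes n}(u)>0$, the Cauchy--Schwarz inequality, $\omega_u\le I$, and $T_v^2\le T_v$ give
\begin{equation}
\Tr\omega_uT_v=\Tr\big[(\omega_u^{1/2}\bar\omega^{-1/2})(\bar\omega^{1/2}T_v\omega_u^{1/2})\big]\le\sqrt{\Tr\omega_u\bar\omega^{-1}}\,\sqrt{\Tr\bar\omega T_v}.
\end{equation}
Averaging over $P_{UV}^{\otimes n}$ and using Cauchy--Schwarz again, we obtain
\begin{equation}\label{eq:center}
(1-\alpha_n)^2\le d\,F(\pi_0).
\end{equation}

\noindent\underline{\textit{An upper bound for $|z|\le1$:}} Split $\varphi\in L^2(P_U)$ and $\psi\in L^2(P_V)$ into their means $\varphi_0,\psi_0$ and centered parts $\varphi_1,\psi_1$. Since $\pi^\star$ has marginals $P_U$ and $P_V$,
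\begin{equation}
\Big|\sum\pi_z\,\varphi\,\psi\Big|=\big|\varphi_0\psi_0+z\,\mathbb E_{\pi^\star}[\varphi_1\psi_1]\big|\le|\varphi_0||\psi_0|+\|\varphi_1\|_2\|\psi_1\|_2\le\|\varphi\|_2\|\psi\|_2 .
\end{equation}
Thus $\pi_z$ defines a contraction between these Hilbert spaces, and so does its $n$-th tensor power. Apply this to the matrix entries of $\omega_u$ and $T_v$, viewed as functions of $u$ and $v$, and sum over the entries. This gives
\begin{equation}\label{eq:disc}
|F(\pi_z)|\le\big(\mathbb E_P\Tr\omega_{U^n}^2\big)^{1/2}\big(\mathbb E_P\Tr T_{V^n}^2\big)^{1/2}\le\sqrt d .
\end{equation}

\noindent\underline{\textit{Change of measure:}} Fix $\eta\in(0,1/2)$ and let $J=[1-2\eta,1-\eta]$. By the two-constants theorem \cite[Sec.~4.3]{Ran}, there is a $\kappa>0$, depending only on $\eta$, such that $|h(0)|\le(\max_J|h|)^\kappa$ for every polynomial $h$ bounded by $1$ on the unit disc. Take $h(z)=F(\pi_z)/\sqrt d$. By \eqref{eq:center} and \eqref{eq:disc}, there are $z_n\in J$ with $F(\pi_{z_n})\ge2^{-o(n)}$.

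For $z\in J$, $\pi_z$ is a pmf, and $\log(\pi_z/Q_{UV})$ is bounded on its support, uniformly in $z$. By Hoeffding's inequality, the event $\log(\pi_z^{\otimes n}/Q_{UV}^{\otimes n})>n(D(\pi_z\|Q_{UV})+\eta)$ has $\pi_z^{\otimes n}$-probability at most $2^{-cn}$, with $c>0$ independent of $z$ and $n$. Hence
\begin{equation}
\beta_n\ge2^{-n(D(\pi_{z_n}\|Q_{UV})+\eta)}\big(F(\pi_{z_n})-2^{-cn}\big).
\end{equation}
By convexity, $D(\pi_{z_n}\|Q_{UV})\le E_1+2\eta D(P_UP_V\|Q_{UV})$. Letting $n\to\infty$ and then $\eta\to0$ proves the bound.

\section{The Channels and Their Full Connectivity}\label{app:channels}

\subsection{Two Families of Matrices}

Let $\mathrm d_c(y_0,y_1,\ldots)=\sum_ay_a\ket a\bra{a+c}$ be the $4\times4$ matrix with the given entries on its $c$-th superdiagonal. Define
\begin{equation}
\begin{aligned}
G_{0,0}&=\mathrm d_0(1,-1,1,-1),&\qquad G_{0,1}&=\mathrm d_0(0,1,0,-1),\\
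G_{1,0}&=\mathrm d_1(1,-1,1),& G_{1,1}&=\mathrm d_1(1,2,1),\\
G_{2,0}&=\mathrm d_2(1,-1),& G_{2,1}&=\mathrm d_2(1,1),\\
G_{3,0}&=\mathrm d_3(1),& G_{3,1}&=\mathrm d_1(1,0,-1),
\end{aligned}
\end{equation}
and $G_{-c,i}=G_{c,i}^{\mathsf T}$. These $14$ matrices are traceless and pairwise orthogonal in the Hilbert--Schmidt inner product. Their squared Hilbert--Schmidt norms lie in $\{1,2,3,4,6\}$. Let $\tilde G_{c,i}=G_{c,i}/\Tr(G_{c,i}^{\mathsf T}G_{c,i})$. Then $\|G_{c,i}\|\le2$ and $\|\tilde G_{c,i}\|\le1$.

The vector $\Phi=\frac12\sum_{a=0}^3\ket{aa}$ satisfies $\bra\Phi X\otimes Y\ket\Phi=\frac14\Tr X^{\mathsf T}Y$. We record the identities
\begin{align}
\bra\Phi G_{c,o}\otimes\tilde G_{c',i}\ket\Phi&=\tfrac14\,\delta_{cc'}\,\delta_{oi},\label{eq:link}\\
\bra\Phi G_{c,o}\otimes I\ket\Phi=\bra\Phi I\otimes\tilde G_{c,i}\ket\Phi&=0,\label{eq:traceless}\\
\bra0G_{c,1}\ket0=\bra0\tilde G_{c,1}\ket0&=0.\label{eq:corner}
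\end{align}

For a matrix $L$ on $\mathbb C^2\otimes\mathbb C^2$ and $\mathbf c\in\{-3,\ldots,3\}^4$, define
\begin{equation}\label{eq:K}
K_{\mathbf c}[L]\triangleq\sum_{i_1,i_2,o_1,o_2\in\{0,1\}}\bra{o_1o_2}L\ket{i_1i_2}\;\tilde G_{c_1,i_1}\otimes\tilde G_{c_2,i_2}\otimes G_{c_3,o_1}\otimes G_{c_4,o_2}.
\end{equation}
We call the first two registers \emph{in-legs} and the last two \emph{out-legs}. To \emph{link} an out-leg to an in-leg is to put them in the state $\Phi$. By \eqref{eq:link}, a link contracts the corresponding binary indices of the matrices $L$.

\noindent\underline{\textit{Family I:}} Let $\mathsf A=(\mathbb C^4)^{\otimes4}$. For $x_1,x_2\in(1/2,1)$ that are algebraically independent over $\mathbb Q$, let
\begin{equation}
\cK_{\rm I}=\big\{K_{\mathbf c}[M(x_1)\otimes M(x_2)]\big\}_{\mathbf c},\qquad M(x)=\begin{pmatrix}1&x\\-x&0\end{pmatrix}.
\end{equation}

\noindent\underline{\textit{Family II:}} Let $\mathsf A=(\mathbb C^4)^{\otimes5}$. We call the additional, first register the \emph{guess register}. For $j=0,\ldots,6$, let $H_j$ be the average of the matrices $\ket a\bra b$ with $a,b\in\{0,1,2,3\}$ and $a+b=j$. Put $\phi(s)=(1,\,5(1+s^2))^{\mathsf T}$ and $\chi(s)=(s,\,-5)$, and define the matrix polynomials
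\begin{equation}\label{eq:L}
L_m(s)=\begin{cases}s^m\,\big(\phi(s)\bra0\big)^{\otimes2},&m=0,1,\\[1mm] s^{m-2}\,\big(\ket0\chi(s)\big)^{\otimes2},&m=2,\ldots,6.\end{cases}
\end{equation}
Each has degree at most $6$. Write $L_m(s)=\sum_{j=0}^6L_{m,j}s^j$, and let
\begin{equation}
\cK_{\rm II}=\Big\{\sum_{j=0}^6H_j\otimes K_{\mathbf c}[L_{m,j}]\Big\}_{m,\mathbf c}.
\end{equation}
This family consists of $7^5$ rational matrices.

\begin{lemma}\label{lem:domain}
Let $\cK$ be $\cK_{\rm I}$ or $\cK_{\rm II}$. For all $k\ge1$ and all nonzero $f,g\in\mathsf A^{\otimes k}$, there are $K_1,\ldots,K_k\in\cK$ with $\bra gK_1\otimes\cdots\otimes K_k\ket f\ne0$.
\end{lemma}

\begin{IEEEproof}
We use Chevalley's theorem \cite[Thm.~10.2]{Mat}: for a subring $\mathcal R\subset\mathbb C$ and a prime ideal $\mathfrak p$ of $\mathcal R$, there is a valuation ring $\mathcal O\supset\mathcal R$ of $\mathbb C$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap\mathcal R=\mathfrak p$. For Family II, take $\mathcal R=\mathbb Z$ and $\mathfrak p=(5)$. For Family I, take $\mathcal R=\mathbb Z[x_1,x_2]$ and $\mathfrak p=(5,x_1,x_2)$, which is prime by algebraic independence. Since $2$ and $3$ are units of $\mathcal O$, all matrices of $\cK$ have entries in $\mathcal O$.

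Divide the column vector $\ket f$ and the row vector $\bra g$ each by one of its entries of least valuation. Both then have entries in $\mathcal O$, and both are nonzero modulo $\mathfrak m$.

Modulo $\mathfrak m$, we have $M(x_1)\otimes M(x_2)\equiv\ket{00}\bra{00}$ for Family I and $L_{m,j}\equiv\delta_{mj}\ket{00}\bra{00}$ for Family II. Up to nonzero factors, the matrices $K_1\otimes\cdots\otimes K_k$ therefore reduce to all tensor products that have some $G_{c,0}$ on each leg and some $H_m$ on each guess register, with independently chosen indices.

Assign a separate variable $z$ to each register, and map $\ket b\mapsto z^b$. Map $\bra a\mapsto z^a$ on a guess register and $\bra a\mapsto(-z)^{-a}$ on a leg. This turns the reductions of $\ket f$ and $\bra g$ into nonzero Laurent polynomials over the field $\mathcal O/\mathfrak m$. Now
\begin{equation}
G_{c,0}=\pm\sum_{b-a=c}(-1)^a\ket a\bra b ,
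\end{equation}
and $H_m$ is a unit multiple of $\sum_{a+b=m}\ket a\bra b$. So the reductions of the numbers $\bra gK_1\otimes\cdots\otimes K_k\ket f$ are, up to nonzero factors, all the coefficients of the product of the two polynomials. This product is nonzero, and hence so is one of these numbers.
\end{IEEEproof}

\subsection{The Channels}

For either family $\cK$, fix a rational $\gamma\in(0,1]$ such that $R\triangleq I-\gamma\sum_{K\in\cK}K^\dagger K$ is positive definite. Let $\mathsf Y=\mathsf A\oplus\mathbb C\ket\perp$ and $\mathsf X=\mathsf Y\oplus\mathsf A$. Define channels $\cN_0$ from $\mathsf Y$ to $\mathsf Y$ and $\cN_1$ from $\mathsf A$ to $\mathsf Y$ by
\begin{align}
\cN_0(X)&=0.99\,X+0.01\,\Tr(X)\,I/|\mathsf Y|,\\
\cN_1(X)&=\mathcal E(X)+\Tr(RX)\ket\perp\bra\perp,\qquad\mathcal E(X)=\gamma\sum_{K\in\cK}KXK^\dagger .
\end{align}
The channel $\cN$ measures which summand of $\mathsf X$ its input lies in, and applies $\cN_0$ or $\cN_1$ accordingly. We refer to the summands as \emph{mode 0} and \emph{mode 1}. Since $\mathsf A\subset\mathsf Y$, a state on $\mathsf A^{\otimes k}$ can be sent in either mode. Family I gives the channel of Theorem~\ref{thm:any}, and Family II gives the rational channel of Theorem~\ref{thm:rat}.

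\begin{lemma}
Both channels are fully-connected.
\end{lemma}

\begin{IEEEproof}
Call a completely positive map \emph{strict} if it sends every nonzero positive semidefinite matrix to a positive definite one. By Lemma~\ref{lem:domain}, every $\mathcal E^{\otimes j}$ is strict as a map into $\mathsf A^{\otimes j}$. Strictness is preserved by tensoring with a map $X\mapsto\Tr(R'X)\,\omega$ in which $R'$ and $\omega$ are positive definite.

The output of $\cN_1^{\otimes j}$ is a direct sum of $2^j$ blocks, indexed by the positions of $\perp$. Each block is produced by a tensor product of the above kind, so $\cN_1^{\otimes j}$ is strict. The map $\cN_0$ is the sum of a completely positive map and a map $X\mapsto\Tr(X)\,\omega$ with $\omega$ positive definite. Hence every tensor product of copies of $\cN_0$ and $\cN_1$ is strict. Finally, for any input of $\cN^{\otimes k}$, at least one sequence of modes has positive probability.
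\end{IEEEproof}

\section{Achievability Proof of Theorem~\ref{thm:any}}\label{app:any}

Arrange $\ell\ge2$ copies of $\mathsf A$ in a ring, and link the two out-legs of each copy to the corresponding in-legs of the next. Call the resulting unit vector $f_\ell$. Let $p_\ell(x)=\Tr M(x)^\ell$ and $\tau_\ell=|p_\ell(x_1)p_\ell(x_2)|$. By \eqref{eq:link} and \eqref{eq:K}, for $K_1,\ldots,K_\ell\in\cK_{\rm I}$,
\begin{equation}\label{eq:ring}
\big|\bra{f_\ell}K_1\otimes\cdots\otimes K_\ell\ket{f_\ell}\big|=16^{-\ell}\tau_\ell
\end{equation}
if the indices $c$ agree across all $2\ell$ links. There are $49^\ell$ such choices, and for all other choices the matrix element is zero. We may assume $\eta_k\le1$.

\begin{lemma}\label{lem:khin}
There are algebraically independent $x_1,x_2\in(1/2,1)$ and integers $\ell(k)\to\infty$ such that, for all large $k$ and $\ell=\ell(k)$,
\begin{equation}
\ell\,2^\ell\le k\qquad\text{and}\qquad\tau_\ell\le2^{-k}\eta_k .
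\end{equation}
\end{lemma}

\begin{IEEEproof}
The matrix $M(x)$ has trace $1$ and determinant $x^2$. On $(1/2,1)$ we therefore have $p_\ell(x)=2x^\ell\cos\big(\ell\arccos\frac1{2x}\big)$. So $|p_\ell|\le2$, and the number of zeros of $p_\ell$ in any given open subinterval tends to infinity with $\ell$.

List the nonzero integer polynomials in two variables as $W_1,W_2,\ldots$ We construct nested closed intervals in $(1/2,1)$ for $x_1$ and $x_2$, and integers $2\le\ell_1<\ell_2<\cdots$. Put $k_j=\ell_j2^{\ell_j}$. At step $j$, the \emph{active} parameter is $x_1$ if $j$ is odd and $x_2$ if $j$ is even. We maintain that, at the start of step $j$, the interval of the active parameter has a zero of $p_{\ell_j}$ in its interior. For $j=1$ this holds if $\ell_1$ is large.

At step $j$, first choose $\ell_{j+1}>\ell_j$ and a zero $y'$ of $p_{\ell_{j+1}}$ in the interior of the inactive interval. We require that $W_j$ does not vanish identically when $y'$ is substituted for the inactive parameter. This excludes only finitely many $y'$. Next choose $y$ in the interior of the active interval, close to the zero of $p_{\ell_j}$, such that $W_j$ is nonzero at the point given by $y$ and $y'$, and
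\begin{equation}
|p_{\ell_j}(y)|<\tfrac12\min_{k\le k_{j+1}}2^{-k}\eta_k .
\end{equation}
Shrink the intervals to closed intervals of positive length centered at $y$ and $y'$, on whose product both properties persist. The condition for step $j+1$ then holds.

Any $(x_1,x_2)$ in the intersection of these rectangles is algebraically independent. The choice $\ell(k)=\ell_j$ for $k_j\le k<k_{j+1}$ proves the lemma.
\end{IEEEproof}

Take these parameters and $\ell=\ell(k)$. Form $2^\ell$ disjoint rings among the $k$ uses, and ignore the remaining uses.

\noindent\underline{Inputs:} The state $\rho$ places $f_\ell$ on each ring in mode 0. The state $\sigma$ does the same in mode 1.

\noindent\underline{Test:} Each ring is measured with the projector $\ket{f_\ell}\bra{f_\ell}$. The test accepts if at least one ring passes.

\noindent\underline{Analysis:} Under $\rho$, the rings pass independently, each with probability at least $0.99^\ell$. The test thus rejects with probability at most $(1-0.99^\ell)^{2^\ell}$, which tends to $0$. Under $\sigma$, by \eqref{eq:ring}, a ring passes with probability $(49\gamma/256)^\ell\tau_\ell^2\le\tau_\ell^2$. The test thus accepts with probability at most $2^\ell\tau_\ell^2\le\eta_k$. This proves \eqref{eq:any}.

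\section{Proof of Theorem~\ref{thm:rat}}\label{app:rat}

\subsection{Achievability Proof of Part 1)}

Define
\begin{equation}
t_0=0,\qquad s_j=5t_{j-1},\qquad t_j=5(1+s_j^2)\quad(j\ge1).
\end{equation}
Since $t_1=5$ and $t_j\ge t_{j-1}^2$, we have $t_j\ge2^{2^j}$ for $j\ge1$. Moreover,
\begin{equation}\label{eq:step}
\chi(s_j)\,(1,t_{j-1})^{\mathsf T}=0\qquad\text{and}\qquad\phi(s_j)=(1,t_j)^{\mathsf T}.
\end{equation}
A chain of $\ell$ channel uses will carry out this recursion and produce an amplitude of order $1/t_\ell$. A single chain rarely survives the noise of mode 0, so we use a network in which any one surviving chain suffices.

\noindent\underline{\textit{The network state:}} Let $\ell=\lceil2\log n\rceil$, $w=\lceil2\log\ell\rceil$, and $k=16w\ell$. Then $k=(64+o(1))\log n\log\log n\le k(n)$ for large $n$. Index $k$ uses by nodes $(j,r)$, with layer $j\in\{1,\ldots,\ell\}$ and position $r\in\{1,\ldots,16w\}$. Let $\pi_1,\ldots,\pi_{\ell-1}$ be permutations of the positions, to be chosen below. Define the unit vector $f\in\mathsf A^{\otimes k}$ as follows.
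\begin{itemize}
\item For $j<\ell$, the first out-leg of $(j,r)$ is linked to the first in-leg of $(j+1,r)$, and its second out-leg is linked to the second in-leg of $(j+1,\pi_j(r))$.
\item The in-legs of layer $1$ and the out-legs of layer $\ell$ are in the state $\ket0$.
\item Each guess register of layer $j$ is in the state $\xi(s_j)/\|\xi(s_j)\|$, where $\xi(s)=(1,s,s^2,s^3)^{\mathsf T}$.
\end{itemize}
Sending $f$ in mode 0 or in mode 1 gives the outputs $\omega_0=\cN_0^{\otimes k}(f)$ and $\omega_1=\cN_1^{\otimes k}(f)$.

A \emph{path} $\cP$ consists of one node in each layer and one link between each pair of consecutive nodes. We include in it the first in-leg of its first node and the first out-leg of its last node. Each of its nodes then has one further in-leg and one further out-leg, which we call \emph{side legs}. We have $f=f_\cP\otimes f'$, where $f_\cP$ is the state of all registers of the nodes of $\cP$ other than the side legs.

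Let $\Pi_\cP$ be the following projector on $\mathsf Y^{\otimes k}$. On the nodes of $\cP$, it projects onto the range of $\ket{f_\cP}\bra{f_\cP}\otimes I_{\rm side}$ in $\mathsf A^{\otimes\ell}\subset\mathsf Y^{\otimes\ell}$. On all other nodes it is the identity.

\begin{lemma}\label{lem:path}
Every path satisfies $\Tr\Pi_\cP\,\omega_1\le C^\ell/t_\ell^2$, where $C=7^5\cdot1600^2$.
\end{lemma}

\begin{IEEEproof}
Fix $K_1,\ldots,K_\ell\in\cK_{\rm II}$ acting on the nodes of $\cP$, where $K_j$ has indices $(m_j,\mathbf c_j)$. Then $Y=\bra{f_\cP}K_1\otimes\cdots\otimes K_\ell\ket{f_\cP}$ is an operator on the side legs.

Since $\xi(s)^{\mathsf T}H_i\,\xi(s)=s^i$ for $0\le i\le6$, contracting the guess register turns $K_j$ into $K_{\mathbf c_j}[L_{m_j}(s_j)/\|\xi(s_j)\|^2]$. The matrix in brackets has entries of modulus at most $100$. Indeed, the absolute values of the coefficients of each entry of \eqref{eq:L} sum to at most $100$, and $\|\xi(s)\|^2\ge\max\{1,s^6\}$.

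Expand by \eqref{eq:K}, and fix one of the $4^\ell$ choices of the binary indices of the side legs. At node $j$ this leaves a $2\times2$ submatrix $B_j$ with $\|B_j\|\le200$. By \eqref{eq:link} and \eqref{eq:corner}, the corresponding term of $Y$ is the product of a scalar of modulus at most $1$, an operator on the side legs of norm at most $2^\ell$, and the number $\bra0B_\ell\cdots B_1\ket0$.

By \eqref{eq:L}, $B_j$ is a multiple of $\phi(s_j)\bra0$ or of $\ket0\chi(s_j)$. In both cases, \eqref{eq:step} shows that $B_j$ maps $(1,t_{j-1})^{\mathsf T}$ to a multiple of $(1,t_j)^{\mathsf T}$. Since $\ket0=(1,t_0)^{\mathsf T}$, there is a scalar $\zeta$ with
\begin{equation}
B_\ell\cdots B_1\ket0=\zeta\,(1,t_\ell)^{\mathsf T}.
\end{equation}
The left-hand side has norm at most $200^\ell$, so $|\bra0B_\ell\cdots B_1\ket0|=|\zeta|\le200^\ell/t_\ell$. Thus $\|Y\|\le1600^\ell/t_\ell$.

The channels outside $\cP$ preserve the trace, and $\Pi_\cP$ annihilates $\ket\perp$ on the nodes of $\cP$. Therefore $\Tr\Pi_\cP\,\omega_1=\gamma^\ell\sum\|(Y\otimes I)f'\|^2$, where the sum is over the $7^{5\ell}$ choices of $K_1,\ldots,K_\ell$. The lemma follows.
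\end{IEEEproof}

\noindent\underline{\textit{Choice of the permutations:}} Let $S$ be a random set that contains each node independently with probability $0.01$. Call $S$ \emph{good} if some path avoids it. Choose the permutations uniformly, independently of each other and of $S$.

Let $S_j$ be the set of positions of $S$ in layer $j$. Let $Z_j$ be the set of positions in layer $j$ that cannot be reached from layer $1$ along links from out-legs to in-legs without meeting $S$. Then $Z_1=S_1$ and $Z_{j+1}=S_{j+1}\cup(Z_j\cap\pi_j(Z_j))$. We have
\begin{equation}
\Pr[|S_j|\ge w]\le\binom{16w}{w}100^{-w}\le(0.16\,e)^w\le2^{-w}.
\end{equation}
The permutation $\pi_j$ is independent of $Z_j$. Conditionally on any value of $Z_j$ with $|Z_j|\le2w$, a union bound over its subsets of size $w$ gives
\begin{equation}
\Pr[|Z_j\cap\pi_j(Z_j)|\ge w]\le2^{2w}\,8^{-w}=2^{-w}.
\end{equation}
Outside an event of probability at most $2\ell2^{-w}\le\delta\triangleq2/\ell$, all $Z_j$ therefore have at most $2w$ elements, and $S$ is good. We fix permutations for which $\Pr[S\text{ is good}]\ge1-\delta$.

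\noindent\underline{\textit{The test:}} We have $\omega_0=\sum_S\Pr[S]\,\omega^S$, where $\omega^S$ is obtained from $\ket f\bra f$ by replacing the nodes in $S$ by maximally mixed states. If $\cP$ avoids $S$, then $\Tr\Pi_\cP\,\omega^S=1$, and so $\omega^S\le\Pi_\cP$. Let $\tilde\omega=\sum_{S\text{ good}}\Pr[S]\,\omega^S$. Using Lemma~\ref{lem:path}, we get
\begin{equation}
\tilde\omega\le\omega_0,\qquad\Tr\tilde\omega\ge1-\delta,\qquad\Tr\tilde\omega\,\omega_1\le C^\ell/t_\ell^2 .
\end{equation}
Let $T$ project onto the eigenspaces of $\tilde\omega$ with eigenvalues at least $\delta\,1025^{-k}$. Then $\Tr T\omega_0\ge\Tr T\tilde\omega\ge1-2\delta$. Also $T\le1025^k\tilde\omega/\delta$ and $t_\ell\ge2^{n^2}$, so for large $n$,
\begin{equation}
\Tr T\omega_1\le\delta^{-1}\,1025^k\,C^\ell\,2^{-2n^2}\le2^{-n^2}.
\end{equation}
Thus $b_{k(n)}(4/\ell)\le2^{-n^2}$. This gives $a(\epsilon)=\infty$, and Theorem~\ref{thm:formula} proves Part 1).

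\subsection{Converse Proof of Part 2)}

We use the following special case of \cite[Thm.~1]{JPT}. Let a compact connected subset of $\mathbb R^N$, $N\ge2$, be defined by two polynomial equations, and let a third polynomial be positive on it. Suppose that all three have degree at most $4$ and integer coefficients of modulus at most $H$, where $H\ge2N+4$. Then the minimum of the third polynomial on the set is at least $(2^{4-N/2}H4^N)^{-N8^N}$.

Let $\lambda_k>0$ be the minimum of $\bra g\cN^{\otimes k}(f)\ket g$ over unit vectors $f$ and $g$. This is a quartic polynomial in $N=2|\mathsf X|^k+2|\mathsf Y|^k$ real variables, minimized over a product of two spheres. After multiplication by the $k$-th power of a common denominator of the Choi matrix, its coefficients are integers of modulus $2^{O(k)}$. Hence there is a $C'$, depending only on $\cN$, with
\begin{equation}
\log(1/\lambda_k)\le2^{2^{C'k}}.
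\end{equation}
A test that is feasible in \eqref{eq:b} for $\epsilon'$ has $\Tr T\ge1-\epsilon'$, so $b_k(\epsilon')\ge(1-\epsilon')\lambda_k$. If $k(n)\le(\log\log n)/(2C')$, then $\log(1/\lambda_{k(n)})\le2^{\sqrt{\log n}}=o(n)$. Thus $a(\epsilon)=0$, and Theorem~\ref{thm:formula} proves Part 2).

\section{Proof of Theorem~\ref{thm:coding}}\label{app:coding}

Assume $\eta_k\le1$, and take Family I with the parameters of Lemma~\ref{lem:khin}. Since $K_{\mathbf c}[L]^\dagger=K_{-\mathbf c}[L]$ for real $L$, the space $\mathcal S=\operatorname{span}(\cK_{\rm I})\otimes\mathbb C^{q\times q}$ is closed under adjoints. Let $O_1,\ldots,O_J$ be a Hermitian basis of $\mathcal S$ with $\|O_j\|\le1$. Following \cite[Lemma~2]{Duan}, we define
\begin{equation}
\mathcal M(X)=\sum_y\sqrt{\Lambda_y}\,X\sqrt{\Lambda_y}\otimes\ket y\bra y,\qquad\Lambda_{(j,\pm)}=\frac{I\pm O_j}{2J}.
\end{equation}

\noindent\underline{\textit{Proof of Part 1):}} It suffices to consider pure inputs $f$ and $g$. If their outputs are orthogonal, then $\bra g\Lambda_{y_1}\otimes\cdots\otimes\Lambda_{y_k}\ket f=0$ for all $y_1,\ldots,y_k$. Hence $\bra gX\ket f=0$ for all $X\in\mathcal S^{\otimes k}$. Expand $f$ and $g$ along a basis of $(\mathbb C^q)^{\otimes k}$, and pick a nonzero component in $\mathsf A^{\otimes k}$ of each. These two components contradict Lemma~\ref{lem:domain}.

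\noindent\underline{\textit{Proof of Part 2):}} Let $\ell=\ell(k)$. On a block of $\ell$ uses, encode by the isometry $V=\ket{f_\ell}\otimes I$ from $(\mathbb C^q)^{\otimes\ell}$. For $\mathbf y=(y_1,\ldots,y_\ell)$, expand $\Lambda_{\mathbf y}=\Lambda_{y_1}\otimes\cdots\otimes\Lambda_{y_\ell}$ into $2^\ell$ terms.

If a term has the factor $I$ at some but not all positions, then a link of the ring joins a factor $I$ to a factor in $\mathcal S$. By \eqref{eq:traceless}, this term vanishes between $V^\dagger$ and $V$. Only two terms remain, and \eqref{eq:ring} gives
\begin{equation}
V^\dagger\Lambda_{\mathbf y}V=(2J)^{-\ell}(I+\Delta_{\mathbf y}),\qquad\|\Delta_{\mathbf y}\|\le C_0^\ell\,\tau_\ell ,
\end{equation}
where $C_0\ge1$ depends only on the basis. Since $\ell\le\log k$, this bound is at most $k^{\log C_0}2^{-k}\eta_k$, which is below $1$ for large $k$.

By polar decomposition, $\sqrt{\Lambda_{\mathbf y}}\,V=(2J)^{-\ell/2}\,U_{\mathbf y}\sqrt{I+\Delta_{\mathbf y}}$ for an isometry $U_{\mathbf y}$. The receiver reads $\mathbf y$ and inverts $U_{\mathbf y}$. The overall channel is then the average over $\mathbf y$ of the maps $X\mapsto\sqrt{I+\Delta_{\mathbf y}}\,X\sqrt{I+\Delta_{\mathbf y}}$. Since $\|\sqrt{I+\Delta_{\mathbf y}}-I\|\le\|\Delta_{\mathbf y}\|$, it is within $3C_0^\ell\tau_\ell$ of the identity in diamond norm.

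With $\lfloor k/\ell\rfloor$ blocks, we transmit at least $k-\log k$ systems. The total error is at most $3k^{1+\log C_0}2^{-k}\eta_k$, which is at most $\eta_k$ for large $k$.

\end{document}
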